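# THE PRICE OF STABILITY FOR ONE-LAYER FEEDFORWARD NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$ and let the activation function be piecewise polynomial of degree $k$, such as the Heaviside function or a power of ReLU. We consider arbitrary nonlinear methods which assign to every continuous $f$ on $[0,1]^d$ a network with one hidden layer, all weights being free, with $L^1$ error at most $2(\omega_f(1/n)+\|f\|_\infty/n)$. Suppose that uniform perturbations of $f$ are amplified at most twice in the mean square and at most $\Lambda$ times in the uniform norm, where $1\le\Lambda\le n^d$. We prove that the least possible number of hidden units is
$$n^{d+o(1)}\Big(1+\frac{n}{\Lambda-1+1/n}\Big)^{1/(k+1)}.$$
The same formula holds for the uniform error if $d=2$, and also if $d\ge3$ and either $\Lambda\le2$ or $\Lambda\ge n^{d/2}$.

**Keywords:** neural networks, approximation of functions, stability, ridge splines.

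**Mathematics Subject Classification:** Primary 41A25, 41A63; Secondary 41A35, 41A46.

## 1. INTRODUCTION

An existence theorem does not tell us how a good network depends on the function it approximates, whereas a construction does. Nowak [13] constructed operators $B_n$ whose values are networks with two hidden layers and about $n^d$ units. Under a tail condition on the sigmoidal function, their $L^1$ error is at most $\omega_f(\sqrt d/n)+O(\|f\|_\infty/n)$. For the Heaviside function these operators also do not increase uniform distances. This property matters when an approximation step is iterated, as in dynamic programming [8].

If one only counts units, the second layer is not needed for this rate. For the Heaviside function and the powers of ReLU, one hidden layer of $O(n^d)$ units approximates Lipschitz functions within $1/n$. This was proved in $L^2$ by Petrushev [14], and in the uniform norm by Yang and Zhou [18], who used Siegel's discrepancy bounds [17]. The order is optimal up to a logarithm (see [11]). It is also known that one layer has limited ability to localize [5]. Lipschitz stability of general approximation schemes was studied in [6]. The lower bounds there come from entropy, and so cannot exceed the order $n^d$ in our problem.

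We determine the cost of stability for one hidden layer with a piecewise polynomial activation of degree $k$, in dimension $d\ge2$. The method may be nonlinear and may move all hidden weights. Among methods that are stable in the mean square, the exponent of $n$ in the number of units needed for the $L^1$ estimate decreases from $d+2/(k+1)$ to $d$ as the uniform Lipschitz constant grows from $1$ to $n$. In the plane we obtain the whole curve for the uniform error too, including a part that no linear operator can reach. Some restriction on the activation is necessary, since for smooth non-polynomial activations bounded linear operators with $O(n^d)$ units attain the same rate [12].

Several ideas are borrowed. The lower bound linearizes a Lipschitz map by differentiation, as in Banach space theory [2], and uses Logan's $L^1$ uncertainty principle (see [7]). The constructions use Schoenberg's exponential splines [16] and the near orthogonality of ridge functions, as in [14]. The benefit of a lattice of hyperplanes resembles the one found in [1]. The nonlinear construction is related to partial colouring by convex projection [15] and to the iterative computation of Kashin representations [10].

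## 2. PRELIMINARIES AND A DEFINITION OF STABLE METHODS

Throughout, $d\ge2$ and $I=[0,1]^d$. We write $|\cdot|$ for Euclidean norms, $|\cdot|_\infty$ for maximum norms, and $\|\cdot\|_p$ for the norm of $L^p(I)$. Functions equal almost everywhere are identified. With $\omega_f$ the modulus of continuity of $f\in\mathcal C(I)$, we put
$$|f|_n:=\omega_f(1/n)+\|f\|_\infty/n\le 3\|f\|_\infty .$$

Points of $\mathbb R^d$ are written as $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$, and $B_R$ is the ball of radius $R$ about the origin. The *spectrum* of a tempered function is the support of its Fourier transform, the frequency $\xi$ corresponding to $e^{i\xi\cdot x}$. We fix a smooth even $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

The symbol $X\lesssim Y$ means $X\le CY$, and $X\lessapprox Y$ means $X\le C(\log n)^CY$. The constants may depend on $d$, the activation and the parameters declared fixed.

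**Definition 2.1.** *A function $\sigma$ is* a spline activation of degree $k\ge0$ *if finitely many knots divide $\mathbb R$ into intervals on which $\sigma$ is a polynomial of degree at most $k$, and the constant $\sigma^{(k)}$ differs on two adjacent intervals. By $\Sigma_N$ we denote the set of* one-layer networks with $N$ units,
$$x\mapsto\sum_{i=1}^Na_i\,\sigma(\theta_i+b_i\cdot x),\qquad a_i,\theta_i\in\mathbb R,\quad b_i\in\mathbb R^d.$$

Examples are the Heaviside function ($k=0$), ReLU ($k=1$) and every piecewise polynomial sigmoidal function with finitely many pieces. From now on $\sigma$ is a fixed spline activation of degree $k$.

**Remark 2.2.** *Let $\ell$ be affine and let $g$ be a spline of degree $k$ with $m$ simple knots in $\ell(I)$. Then $g\circ\ell$ is, on $I$, a network with $O(m+1)$ units.*

Indeed, let $\sigma^{(k)}$ jump at $y_0$. For small $\lambda>0$, the function $\sigma(y_0+\lambda\ell)$ is a polynomial in $\lambda$. Its coefficient at $\lambda^k$ is $p\ell^k+q\ell_+^k$ with $q\ne0$, and $k+1$ values of $\lambda$ isolate this coefficient. A piece on which $\sigma^{(k)}\neq0$ gives $\ell^k$ in the same way. Finally, $k$-th powers of affine functions span the polynomials of degree at most $k$.

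**Definition 2.3.** A method with $N$ units *is any map $\Phi:\mathcal C(I)\to\Sigma_N$. It is* $(n,p)$-accurate *if $\|\Phi f-f\|_p\le2|f|_n$ for all $f$. It is* $(\Lambda,\Gamma)$-stable *if, for all $f$ and $g$,*
$$\|\Phi f-\Phi g\|_\infty\le\Lambda\|f-g\|_\infty,\qquad\|\Phi f-\Phi g\|_2\le\Gamma\|f-g\|_\infty .\tag{1}$$
*We denote by $N_p(n,\Lambda)$ the least number of units of an $(n,p)$-accurate, $(\Lambda,2)$-stable method.*

Nothing is assumed about the size of the weights or their dependence on $f$. For $\Lambda\le\Gamma$ the second condition in (1) follows from the first.

**Definition 2.4.** *By $\mathcal P_N$ we denote the set of functions*
$$\varphi=P_0+\sum_{i=1}^NP_i\,\mathbf 1_{\{\ell_i>0\}},\tag{2}$$
*where the $P_i$ are polynomials on $\mathbb R^d$ of degree at most $k$ and the $\ell_i$ are affine with $|\nabla\ell_i|=1$. We call $H_i=\{\ell_i=0\}$* the hyperplanes of $\varphi$.

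Clearly $\Sigma_N\subset\mathcal P_{CN}$, where $C$ is the number of knots of $\sigma$.

## 3. THE MAIN RESULT

For $\Lambda\ge1$ we put
$$\eta:=\Lambda-1+1/n .$$

**Theorem 3.1.** *Let $d\ge2$ and let $\sigma$ be a spline activation of degree $k$. As $n\to\infty$, uniformly in $1\le\Lambda\le n^d$,*
$$N_1(n,\Lambda)=n^{d+o(1)}\,(1+n/\eta)^{1/(k+1)}.$$
*The same formula holds for $N_\infty(n,\Lambda)$ if $d=2$, and also if $d\ge3$ and $\Lambda\notin(2,n^{d/2})$.*

The two halves of this theorem have more general forms. In both, $\varepsilon>0$ is fixed and $n\ge n_0(d,\sigma,\varepsilon)$.

**Theorem 3.2.** *If $1\le\Lambda,\Gamma\le n^d$, then every $(n,1)$-accurate, $(\Lambda,\Gamma)$-stable method has at least*
$$\Gamma^{-2}\,n^{d-\varepsilon}(1+n/\eta)^{1/(k+1)}$$
*units.*

**Theorem 3.3.** *Let $\Lambda\ge1$.*

(a) *There is a linear, $(n,1)$-accurate, $(\Lambda,2)$-stable method with at most $n^{d+\varepsilon}(1+n/\eta)^{1/(k+1)}$ units. If $\Lambda\le2$, it is $(n,\infty)$-accurate.*

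(b) *There is an $(n,\infty)$-accurate, $(\Lambda,2)$-stable method with at most $n^{d+\varepsilon}(1+n^{d/2}/\eta)^{1/(k+1)}$ units.*

**Remark 3.4.** Taking $\Gamma=\Lambda$ in Theorem 3.2 gives three consequences that need no mean-square assumption.

- An $(n,1)$-accurate method with $n^{d+o(1)}$ units has uniform Lipschitz constant at least $n^{1/(2k+3)-o(1)}$.
- A method that preserves order and commutes with the addition of constants is $(1,1)$-stable. If it is $(n,1)$-accurate, it needs $n^{d+2/(k+1)-o(1)}$ units.
- A linear $(n,\infty)$-accurate method is $(7,7)$-stable, so it needs $n^{d+1/(k+1)-o(1)}$ units. Hence the method in Theorem 3.3(b) has to be nonlinear when $\Lambda$ is large.

We do not determine $N_\infty$ for $d\ge3$ and $2<\Lambda<n^{d/2}$. Nor do we know whether Theorem 3.1 remains true for large $\Lambda$ without the mean-square condition.

## 4. THE PROOF OF THE MAIN RESULT

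The first three lemmas serve the lower bound.

**Lemma 4.1.** *The set $\mathcal P_N$ is closed in $L^2(I)$. If a linear space is contained in $\mathcal P_N$, then all its elements have the form* (2) *with the same $N$ hyperplanes.*

*Proof.* Consider a function that is a polynomial of degree at most $k$ on each cell of a finite arrangement of hyperplanes. Its *jump* across a facet is the difference of the two adjacent polynomials. The function has the form (2) exactly when the jump depends only on the hyperplane containing the facet. Indeed, subtracting the corresponding terms then leaves a single polynomial.

Let a sequence in $\mathcal P_N$ converge in $L^2(I)$. We may discard the hyperplanes missing $I$ and assume that the others converge. On a ball inside a cell of the limit arrangement, the functions are eventually polynomials, and these converge. The jump of the limit across a limit hyperplane $H$ is the limit of the signed sum of those $P_i$ whose hyperplanes tend to $H$. It does not depend on the facet, which proves the first claim.

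The jump across a given hyperplane depends linearly on the function. A real linear space is not a finite union of proper subspaces. So if $N+1$ of these linear maps were non-zero on our space, some element would jump across $N+1$ hyperplanes, which is impossible. □

We use the following form of the Remez inequality [3]. If a polynomial of degree at most $k$ is bounded by $1$ on half of a ball, in measure, then it is $O(1)$ on the concentric ball ten times as large. The next lemma removes arbitrarily large weights.

**Lemma 4.2.** *Let $N\ge2$ and $0<\epsilon<1$, and let $\varphi$ of the form* (2) *satisfy $|\varphi|\le1$ a.e. on $B_3$. There is $\tilde\varphi$ of the form* (2)*, with the same hyperplanes and all polynomial coefficients at most $(N/\epsilon)^C$, such that $\|\varphi-\tilde\varphi\|_{L^1(B_1)}\le\epsilon$.*

*Proof.* Let $r=\epsilon N^{-C_1}$ with $C_1$ large. Join $i$ and $j$ if $|\ell_i-\ell_j|\le r$ on $B_3$ or $|\ell_i+\ell_j|\le r$ on $B_3$. Call the connected components *clusters*. On $B_2$, the clusters none of whose hyperplanes meets $B_2$ can be absorbed in $P_0$.

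In each remaining cluster $c$ choose a member $\ell_c$ vanishing somewhere in $B_2$. Reversing the sign of an $\ell_i$ changes only $P_0$ and the sign of $P_i$. We may therefore assume that $|\ell_i-\ell_c|\le Nr$ on $B_3$ for $i\in c$. Put
$$P_c=\sum_{i\in c}P_i,\qquad\tilde\varphi=P_0+\sum_cP_c\mathbf 1_{\{\ell_c>0\}} .$$
Then $\tilde\varphi=\varphi$ on $B_2\setminus Y$, where $Y=\bigcup_c\{|\ell_c|\le Nr\}$. We claim that
$$|P_c|\lesssim N^{3k+1}(1+|\ell_c|/r)^k\quad\text{on }B_3.\tag{3}$$

Take orthonormal coordinates with $t=\ell_c$ and origin in $B_2$. Consider the segments $\{(t,z):|t|\le2Nr\}$ with $|z|\le\frac12$. For $i\in c$, the hyperplane $H_i$ crosses such a segment at a point $p_i(z)$ with $|t|\le Nr$.

For $j\notin c$, the affine function $z\mapsto\ell_j(p_i(z))$ has maximum modulus $\gtrsim r$. Otherwise $\ell_j$ would be so small on a disc of radius $\frac12$ in $H_i$ that $i$ and $j$ would be joined. Hence, for at least half of the points $z$ and all $i\in c$, $j\notin c$, we have $|\ell_j(p_i(z))|\ge\rho$, where $\rho$ is a small constant times $rN^{-2}$.

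On almost every such segment, divide the crossings belonging to $c$ into maximal runs not interrupted by other crossings. Each run has on either side an interval of length $\rho$ on which $\varphi$ is a polynomial bounded by $1$. These polynomials are $O(N^{3k}(1+|t|/r)^k)$ on the whole line. The restriction of $P_c$ to the line is the sum, over the runs, of their differences. The Remez inequality in $z$ now gives (3).

Let $x\in B_1$ and take a ball about $x$ of radius $CN^2r$, so that $Y$ covers at most half of it. By (3), the terms of $\tilde\varphi$ whose hyperplanes meet this ball are $N^{O(1)}$ on it. The other terms add up there to one polynomial, which is $N^{O(1)}$ outside $Y$, hence on the entire ball.

Thus $|\tilde\varphi|\le N^{O(1)}$ on $B_1$, and $\|\varphi-\tilde\varphi\|_{L^1(B_1)}\le N^{O(1)}r\le\epsilon$. This bound on $\tilde\varphi$ and (3) also control the coefficients of $P_0$ and the $P_c$. □

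Put $Z_R=\{|t|\le R,\ |z|\le R\}$. We say that the hyperplane $\{t+u\cdot z=a\}$ has *slope* $u$. We call it *flat* if $|u|_\infty\le4$ and it meets $Z_4$. For a large parameter $A$ let
$$w(t,z)=\zeta(2t)\,\zeta(2|z|)\cos At .$$
The next lemma is the core of the lower bound. It says that a network with few flat hyperplanes cannot correlate with $w$ and be very small outside a thin tube.

**Lemma 4.3.** *Fix $K\in\mathbb N$ and let $A$ be large enough. Let $\varphi$ have the form* (2)*, with $N$ and all polynomial coefficients at most $A^K$. Let $J\ge0$ be the number of its flat hyperplanes. Then, for $|z_0|\le1$,*
$$\Big|\int\varphi w\Big|\le(A^8J)^{k+1}\int_{Z_3\cap\{|z-z_0|>A^{-2}/2\}}|\varphi|+A^{-K}.$$

*Proof.* We call a quantity *negligible* if it is $O(A^{-B})$ for every $B$, and write $\mathrm{Neg}$ for such terms. All functions convolved below are bounded by $A^{O(1)}(1+|x|)^k$. Put
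$$\Omega=Z_2\cap\{|z-z_0|\ge A^{-2}\},\qquad W(x)=e^{-A^3\operatorname{dist}(x,\Omega)},\qquad\|g\|_W=\int|g|W .$$
The contribution to $\|g\|_W$ from outside the region of integration in the lemma is negligible.

Call a measure $\kappa$ *localized* if $\int_{|y|>CA^{-3}}(1+|y|)^k\,d|\kappa|$ is negligible. For such a measure, with total variation $\|\kappa\|$,
$$\|\kappa*g\|_W\lesssim\|\kappa\|\,\|g\|_W+\mathrm{Neg}.\tag{4}$$

A term of (2) with slope $u$ has spectrum in the line $\mathbb R(1,u)$. The terms without a slope, and $P_0$, are polynomials in $t$ of degree at most $k$. For $S\subset\mathbb R^{d-1}$, let $\varphi_S$ be the sum of the terms with slope in $S$, and let $J(S)$ count the flat ones among them.

Put $h=A^{-8}/\max(J,1)$. Let $G$ and $G_S$ be the differences of order $k+1$, in $t$ with step $h$, of $\varphi$ and $\varphi_S$. The difference of a single term vanishes except within $(k+1)h$, in the $t$ direction, of its hyperplane.

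*Step 1. A tree of boxes.* Generation $0$ consists of $S_0=v+[-2,2)^{d-1}$, where $v$ is uniformly distributed in $[-1,1]^{d-1}$. For a box $S$ of generation $g$, let $S^+$ be its enlargement by $A^{-g-1}$ on every side. The *children* of $S$ are the $3^{d-1}-1$ half-open boxes that naturally partition $S^+\setminus S$. We stop at generation $K+2$. There are $O(1)$ boxes, all inside $[-4,4]^{d-1}$.

A box of generation $g\ge1$ is the translate by $v$ of a fixed box with a side of length $A^{-g}$. The expectation of $J(S)$ is therefore at most $A^{-g}J$. By Markov's inequality we can fix $v$ so that
$$J(S)\le A^{1-g}J\quad\text{for every box $S$ of every generation }g.\tag{5}$$
In the last generation $J(S)=0$. Whenever $J(S)=0$, the function $G_S$ vanishes on $Z_3$, so $\|G_S\|_W$ is negligible.

*Step 2. Isolating the slopes in $S_0$.* Let $S$ belong to generation $g<K+2$, and put $\lambda=A^{6+g}$. Let $\kappa_\mu$ be the measure on the $t$-axis with Fourier transform $\zeta(\tau/\mu)$. It has density $O(\mu)$.

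Inside $Z_3$, the function $G_S$ is supported in a set $E$ meeting each line parallel to the $t$-axis in measure at most $(k+1)hJ(S)$. By (5), $\lambda hJ(S)\le1/A$. Consequently
$$\int_E|\kappa_\lambda*G_S|\,W\lesssim A^{-1}\|G_S\|_W+\mathrm{Neg},$$
and hence
$$\|G_S\|_W\le2\|G_S-\kappa_\lambda*G_S\|_W+\mathrm{Neg}.$$

The variation of $G_S$ along these lines is locally at most polynomial in $A$. So $\|G_S-\kappa_\mu*G_S\|_W$ is negligible for $\mu=2^{\lceil\log^2A\rceil}\lambda$. Since $G_S$ is real, we obtain
$$\|G_S\|_W\le4\sum_\mu\|\pi_\mu*G_S\|_W+\mathrm{Neg}.\tag{6}$$
Here $\mu=2\lambda,4\lambda,\dots,2^{\lceil\log^2A\rceil}\lambda$, and $\hat\pi_\mu(\tau)=(\zeta(\tau/\mu)-\zeta(2\tau/\mu))\mathbf 1_{\tau>0}$ is supported in $[\mu/2,2\mu]$.

Write $S=\prod_j[a_j,b_j)$. Choose $q$ equal to $1$ on $[-A^4,20\mu]$ and supported in $[-2A^4,40\mu]$, as a sum of $O(\log\mu)$ smooth dyadic bumps of width $\gtrsim A^4$. Define $\kappa$ by
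$$\hat\kappa(\tau,\xi)=\hat\pi_\mu(\tau)\prod_{j=1}^{d-1}q(\xi_j-a_j\tau)\,q(b_j\tau-\xi_j).$$
Each factor is the Fourier transform of a localized measure on a line, of total variation $O(\log\mu)$. Thus $\kappa$ is localized and $\|\kappa\|\le(\log A)^{O(1)}$.

If $u\in S$, then $\hat\kappa=\hat\pi_\mu$ near the line $\mathbb R(1,u)$. If $u\notin S^+$, then $\hat\kappa=0$ near this line, because $\lambda A^{-g-1}=A^5>2A^4$. Therefore
$$\pi_\mu*G_S=\kappa*G-\kappa*G_{S^+\setminus S}.$$
By (4) and (6),
$$\|G_S\|_W\le(\log A)^{O(1)}\Big(\|G\|_W+\sum_{S'\text{ child of }S}\|G_{S'}\|_W\Big)+\mathrm{Neg}.$$
We iterate this through the $O(1)$ generations and use $\|G\|_W\lesssim\|\varphi\|_W$. The result is
$$\|G_{S_0}\|_W\le(\log A)^{O(1)}\|\varphi\|_W+\mathrm{Neg}.\tag{7}$$

*Step 3. Removing the tube.* Let $m$ be a fixed smooth even function, equal to $1$ on $[\frac34,\frac54]$ and supported in $\{\frac12\le|\tau|\le2\}$. Let $F$ be obtained from $\varphi_{S_0}$ by the Fourier multiplier $m(\tau/A)$.

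Since $S_0\supset(-1,1)^{d-1}$, the spectrum of $\varphi-F$ misses the open balls of radius $A/4$ about $(\pm A,0)$. The function $\hat w$ and its derivatives decay rapidly away from these two points. Hence $\int\varphi w=\int Fw+\mathrm{Neg}$.

For each $t$, the function $F(t,\cdot)$ has spectrum in $\{|\xi|_\infty\le6A\}$. It is thus reproduced by convolution with a Schwartz kernel of scale $1/A$. For $|t|\le1$ and $|z-z_0|<A^{-2}$ this gives
$$|F(t,z)|\lesssim A^{d-1}\int_{|z'|\le2}|F(t,z')|\,dz'+\mathrm{Neg}.$$
The ball $\{|z-z_0|<A^{-2}\}$ has measure $O(A^{-2(d-1)})$, and $d\ge2$. Up to a negligible term, this ball therefore carries at most half of the last integral. It follows that
$$\Big|\int\varphi w\Big|\le2\int_{\Omega\cap\{|t|\le1\}}|F|+\mathrm{Neg}.$$

Finally, $F$ is obtained from $G_{S_0}$ by the multiplier $m(\tau/A)(e^{ih\tau}-1)^{-k-1}$. Its kernel has $L^1$ norm $O((hA)^{-k-1})$ and negligible tails beyond $|t|=1$. Hence
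$$\Big|\int\varphi w\Big|\lesssim(hA)^{-k-1}\|G_{S_0}\|_W+\mathrm{Neg}.$$
If $J=0$, the right side is negligible. Otherwise $(hA)^{-1}=A^7J$, and (7) completes the proof. □

*Proof of Theorem 3.2.* We rescale the cube to $I=[-18,18]^d$, which affects only constants. We may assume that $N\le n^{d+3}$ and $\varepsilon\le1$. Put
$$A=n^{\varepsilon/(2d+20)},\qquad\delta=A^2/n,\qquad r=A^{-3}.$$

*Step 1. Slabs.* Let $\Theta$ be a maximal $\delta$-separated subset of the unit sphere. A *slab* is a pair $Q=(\theta,a)$ with $\theta\in\Theta$ and $a\in2\delta\mathbb Z\cap[-1,1]$. Its coordinates are $t=(\theta\cdot x-a)/\delta$ and the orthogonal projection $z$ of $x$ on $\theta^\perp$.

Let $w_Q$ be the function $w$ in these coordinates. Then $\|w_Q\|_2^2$ is of order $\delta$. For fixed $\theta$, the supports of the $w_Q$ have disjoint interiors. We write $\operatorname{Av}$ for the average over all slabs, and we need two counting facts.

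(i) A given hyperplane is flat for a fraction $O(\delta^d)$ of the slabs. Indeed, $\pm\theta$ must lie within $O(\delta)$ of its normal, and then $a$ has $O(1)$ possible values.

(ii) If $|x-y|>r$, then both points lie in $\{|t|\le3\}$ for a fraction $O(\delta^2/r)$ of the slabs. Indeed, $|\theta\cdot(x-y)|\le6\delta$ holds for a fraction $O(\delta/r)$ of the directions, and again $a$ has $O(1)$ possible values.

Let $\{\chi_j(z)\}$ be a continuous non-negative partition of unity on $\{|z|\le1\}$ with $O(r^{-d})$ members. We require $\chi_j$ to be supported in $\{|z-z_j|\le r\}$, where $|z_j|\le1$. Let $\mathcal F$ be the finite-dimensional space spanned by all the functions $\chi_jw_Q$ and the monomials of degree at most $2$.

*Step 2. Derivatives of $\Phi$.* The map $\Phi:\mathcal F\to L^2(I)$ is Lipschitz. By Rademacher's theorem for Hilbert-valued maps [2, Chapter 6], it is differentiable almost everywhere. Let $D$ be its derivative at some point. Then
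$$\|Dg\|_\infty\le\Lambda\|g\|_\infty,\qquad\|Dg\|_2\lesssim\Gamma\|g\|_\infty .$$
Difference quotients of $\Phi$ belong to $\Sigma_{2N}$. By Lemma 4.1, all functions $Dg$ have the form (2) with one family of $O(N)$ hyperplanes.

For $x$ off these hyperplanes, the Hahn–Banach theorem gives a measure $\mu_x$ on $I$ with $\|\mu_x\|\le\Lambda$ and $Dg(x)=\int g\,d\mu_x$ for $g\in\mathcal F$. The polynomial $g_x(y)=1-|x-y|^2/(\operatorname{diam}I)^2$ takes values in $[0,1]$ on $I$. Therefore
$$|\mu_x|\{y:|x-y|>r\}\lesssim r^{-2}\big(\Lambda-(Dg_x)(x)\big).\tag{8}$$
Put
$$\mathfrak m(D)=\int_I\big(\Lambda-(Dg_x)(x)\big)\,dx\ge0 .$$

Let $J=C_0\Gamma^2N\delta^d$, with a large constant $C_0$. Call a slab *heavy* if more than $J$ of the hyperplanes are flat for it. By (i), the fraction of heavy slabs is $O(1/(C_0\Gamma^2))$.

Let $p_\theta$ be the fraction of heavy slabs among those with direction $\theta$. Let $g=\sum\pm w_Q$ be the sum over these heavy slabs, with independent random signs. Then $\|g\|_\infty\le1$, and the corresponding sum of $\langle Dw_Q,w_Q\rangle$ equals
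$$\mathbb E\langle Dg,g\rangle\lesssim\Gamma\sqrt{p_\theta}.$$
By the Cauchy–Schwarz inequality, heavy slabs contribute $O(C_0^{-1/2}\delta)$ to $\operatorname{Av}\langle Dw_Q,w_Q\rangle$.

Let $Q$ be any other slab. We apply Lemma 4.2, rescaled to $B_6\subset B_{18}$, to $\Lambda^{-1}D(\chi_jw_Q)$, with $\epsilon$ a sufficiently high negative power of $n$. Then we apply Lemma 4.3 in the coordinates of $Q$, with $z_0=z_j$ and $K$ sufficiently large. Summing over $j$ gives
$$|\langle Dw_Q,w_Q\rangle|\le(A^8\lfloor J\rfloor)^{k+1}\sum_j\int_{Z_3\cap\{|z-z_j|>A^{-2}/2\}}|D(\chi_jw_Q)(x)|\,dx+\delta/A .$$

In the $j$-th integral, $x$ is at distance greater than $r$ from the support of $\chi_jw_Q$. So the sum of the integrands at $x$ is at most the $|\mu_x|$-measure of the set of those $y$ for which $|x-y|>r$ and both $x$ and $y$ lie in $\{|t|\le3\}$. Averaging with the help of (ii) and (8), we get
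$$\operatorname{Av}\langle Dw_Q,w_Q\rangle\lesssim C_0^{-1/2}\delta+\delta/A+(A^8\lfloor J\rfloor)^{k+1}\,\delta^2r^{-3}\,\mathfrak m(D).\tag{9}$$
The hyperplanes, which depend on the point of differentiation, no longer appear in (9). We can therefore average this inequality over that point.

*Step 3. A Gaussian point.* All $\xi$'s below are independent standard Gaussian variables. Put $X=\sum_Q\xi_Qw_Q$ and $V=(|\Theta|\log n)^{1/2}$. Each point lies in the supports of $O(|\Theta|)$ functions $w_Q$. The Gaussian tail bound on a fine grid gives
$$\mathbb E\|X\|_\infty^2\lesssim V^2,\qquad\mathbb E\|\nabla X\|_\infty^2\lesssim(AV/\delta)^2 .$$

Let $s=\delta/(AV)$ and
$$f=\sum_q\xi_q\,q+sX+s'\sum_{Q,j}\xi_{Q,j}\,\chi_jw_Q ,$$
where $q$ runs over the monomials of degree at most $2$. For sufficiently small $s'>0$ we have $\mathbb E|f|_n^2\lesssim n^{-2}$. Accuracy then yields $\mathbb E\|\Phi f-f\|_1^2\lesssim n^{-2}$.

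The law of $f$ has a density on $\mathcal F$, so the derivative $D$ at $f$ exists almost surely. Gaussian integration by parts gives
$$\mathbb E\,Dq-q=\mathbb E\,\xi_q(\Phi f-f),$$
and the right side has $L^1$ norm $O(1/n)$. The coefficients of $g_x$ are bounded and $g_x(x)=1$. Hence $\mathbb E\,\mathfrak m(D)\lesssim\eta$.

In the same way,
$$\Big|\sum_Q\mathbb E\langle Dw_Q-w_Q,w_Q\rangle\Big|=s^{-1}\big|\mathbb E\langle\Phi f-f,X\rangle\big|\lesssim\frac{V}{sn}=\frac{|\Theta|\log n}{A}.$$
The number of slabs is of order $|\Theta|/\delta$. Thus $\mathbb E\operatorname{Av}\langle Dw_Q,w_Q\rangle\gtrsim\delta$.

Taking expectations in (9), with $C_0$ large enough, we find
$$\lfloor J\rfloor^{k+1}\gtrsim A^{-8k-19}\,n/\eta .$$
In particular $J\ge1$, and so $J\gtrsim A^{-19}(1+n/\eta)^{1/(k+1)}$. Since $N=J/(C_0\Gamma^2\delta^d)$, the theorem follows. □

We turn to the constructions, again on $I=[0,1]^d$. Let $R$ and $T\le2R$ be powers of two. A *block of type $(R,T)$* is a real function
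$$F=\sum_{T\le|\tau|<2T}F_\tau,\qquad F_\tau(t,z)=\sum_{a\in\mathbb Z^{d-1},\ |a|_\infty\le2R}c_{\tau,a}\,e^{i\tau(t+a\cdot z/T)},$$
where $\tau$ is an integer. We give it the norm
$$\|F\|_*=\max_\tau\sup_{\mathbb R^d}|F_\tau|+\Big(\sum_{\tau,a}|c_{\tau,a}|^2\Big)^{1/2}.$$
Thus $F=\sum_ag_a(t+a\cdot z/T)$ with real trigonometric polynomials $g_a$. On $I$, each variable $t+a\cdot z/T$ ranges over an interval of length $O(R/T)$.

Let $\nu$ be the power of two in $[n\log n,\,2n\log n)$.

**Lemma 4.4.** *There is a linear operator $S$ on $\mathcal C(I)$ with $\|Sf\|_\infty\le\|f\|_\infty$ and $\|Sf-f\|_\infty\le\omega_f(1/n)+o(1)|f|_n$. Moreover, there are blocks $F_{R,T}$ of type $(R,T)$, $R\le\nu$, depending linearly on $f$, such that $\|F_{R,T}\|_*\lesssim(\nu/R)|f|_n$ and, for every fixed $B$,*
$$\Big\|Sf-\sum_{R,T}F_{R,T}\Big\|_\infty\lesssim n^{-B}\|f\|_\infty .$$

*Proof.* Compose $f$ with the nearest-point projection on $I$. Multiply the result by a Lipschitz cut-off with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac32]^d$ and supported in $[-1,2]^d$. Let $Sf$ be the convolution of this extension with $\nu^d\kappa(\nu\,\cdot)$. Here $\kappa\ge0$ is a Schwartz function with integral $1$ and spectrum in $[-1,1]^d$. The first two estimates follow, since $n/\nu\to0$.

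Let $S_R$ be the multiplier $\prod_{j=1}^d\zeta(\xi_j/R)$, with $S_{1/2}=0$. Put $f_R=(S_R-S_{R/2})Sf$, so that $Sf=\sum_{R\le\nu}f_R$. The kernel of $S_R-S_{R/2}$ has mean zero for $R\ge2$, and $\|f\|_\infty\le n|f|_n$. Hence
$$|f_R(x)|\lesssim(\nu/R)\,|f|_n\,(1+|x|)^{-3d}.\tag{10}$$

For an odd $\tau$ with $T\le|\tau|<2T$, put $p_\tau=2\pi T/|\tau|\in(\pi,2\pi]$ and
$$\Pi_\tau g(t,z)=\frac{e^{i\tau t}}\pi\sum_{m\in\mathbb Z^{d-1}}\int_{\mathbb R}g(t',z+p_\tau m)\,e^{-i\tau t'}\,dt' .$$
The frequencies of this function in $z$ belong to $(\tau/T)\mathbb Z^{d-1}$. Therefore $F_{R,T}=\sum_\tau\Pi_\tau f_R$, the sum over these odd $\tau$, is a block of type $(R,T)$. It vanishes if $T>2R$.

The supremum part of its norm is bounded by (10). Parseval's identity in $z$ and Bessel's inequality in $t$ give
$$\sum|c_{\tau,a}|^2\lesssim\int|f_R(x)|^2(1+|x|)^{d+2}\,dx,$$
and (10) applies again.

By Poisson's formula, the terms with $m=0$ in $\sum_\tau\Pi_\tau Sf$ add up to $\sum_j(-1)^jSf(t+j\pi,z)$. For $(t,z)\in I$, all translates with $j\ne0$ or $m\neq0$ lie at distance more than $1$ from $[-1,2]^d$. There $Sf$ decays faster than any power of $\nu$ times that distance. This proves the last estimate. □

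Let $M_k$ be the cardinal B-spline of degree $k$ with knots $0,\dots,k+1$, taken right-continuous if $k=0$. For $|\tau|h\le1$ define
$$U_{h,\vartheta}\,e^{i\tau y}=\frac1{\hat M_k(\tau h)}\sum_{m\in\mathbb Z}e^{i\tau(\vartheta+mh)}M_k\Big(\frac{y-\vartheta}h-m\Big),$$
and extend $U_{h,\vartheta}$ by linearity. Its values are splines with knots in $\vartheta+h\mathbb Z$. By Poisson's formula,
$$U_{h,\vartheta}\,e^{i\tau y}=e^{i\tau y}\sum_{l\in\mathbb Z}\Big(\frac{\tau h}{\tau h+2\pi l}\Big)^{k+1}e^{2\pi il(y-\vartheta)/h}.\tag{11}$$
For $k=0$ the series is summed symmetrically, away from the knots.

In the next lemmas $R\le\nu$, the integer $J$ satisfies $1\le J\le n^{d+5}$, and $h=2\pi/(24TJ)$.

We also need an orthogonality estimate. Let the functions $e_a$ be $2\pi$-periodic, with frequencies $|\omega|\ge2\pi T$. Then
$$\Big\|\sum_ae_a(t+a\cdot z/T)\Big\|_2^2\lesssim\sum_a\int_0^{2\pi}|e_a|^2 .\tag{12}$$
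To see this, integrate over $t\in[0,2\pi]$, which separates the frequencies $\omega$. For fixed $\omega$, the functions $e^{i\omega a\cdot z/T}$ are orthogonal on every cube of side $2\pi T/|\omega|\le1$. Such cubes cover $[0,1]^{d-1}$ with bounded total volume.

**Lemma 4.5.** *There is a linear map $\Psi$ on the blocks of type $(R,T)$ such that $F+\Psi(F)$ is a network with $O(R^dJ)$ units and*
$$\|\Psi(F)\|_\infty\lessapprox RJ^{-k-1}\|F\|_*,\qquad\|\Psi(F)\|_2\lesssim J^{-k-1}\|F\|_* .$$

*Proof.* Replace each $g_a$ by $U_{h,0}g_a$, and let $\Psi(F)$ be the resulting error. There are $O(R^{d-1})$ splines with $O(RJ)$ relevant knots each, so Remark 2.2 gives the number of units. The $L^2$ bound follows from (11) and (12).

For the uniform bound, (11) shows that the error made in $F_\tau$ is a sum of dilates of $F_\tau$:
$$\sum_{l\ne0}\Big(\frac{\tau h}{\tau h+2\pi l}\Big)^{k+1}F_\tau\Big(\Big(1+\frac{2\pi l}{\tau h}\Big)x\Big).\tag{13}$$
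For $k\ge1$ this is $O(J^{-k-1}\|F\|_*)$, and there are $O(R)$ values of $\tau$.

Let $k=0$ and put $y_a(x)=(t+a\cdot z/T)/h$. The approximant of $F_\tau$ depends only on the integers $m_a=\lfloor y_a(x)\rfloor$. Consider the polytope $\{m_a\le y_a\le m_a+1\text{ for all }a\}$. It is bounded and has interior points. In the coordinates $(t/h,\,z/(Th))$, Cramer's rule shows that its vertices are rational with denominators $O(R^{d-1})$. The barycentre $x'$ of $d+1$ affinely independent vertices therefore satisfies $\operatorname{dist}(y_a(x'),\mathbb Z)\gtrsim R^{1-d}$ for all $a$.

The approximant takes the same value at $x$ and $x'$. Bernstein's inequality on the line through these points gives $|F_\tau(x)-F_\tau(x')|\le|\tau|h\,\|F\|_*$. It remains to estimate (13) at $x'$.

The terms with $|l|\le L=(2R)^{2d}$ contribute $O(J^{-1}\|F\|_*\log L)$. By Abel summation in (11), the other terms contribute
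$$O\Big(J^{-1}L^{-1}R^{d-1}\sum_a|c_{\tau,a}|\Big)=O(J^{-1}\|F\|_*).\qquad\square$$

The factor $R$ in the uniform bound comes from errors that add up coherently. The next lemma lets us choose knots adaptively so that the errors cancel, while keeping a Lipschitz dependence on the data.

Let $Q$ range over $M\ge2$ indices. Put $\gamma=10^{-3}$ and $\theta_j=\gamma2^j$ for $0\le j\le j_0$, where $j_0$ is the least index with $\theta_{j_0}\ge\sqrt M$.

**Lemma 4.6.** *For each $j$, let $(e_{Q,j})_Q$ be independent, bounded random functions with mean zero on a countable set $X$. Assume that $|e_{Q,0}|\le\Delta$ and that, with independent random signs,*
$$\mathbb E\sup_X\Big|\sum_Q\pm e_{Q,j}\Big|\le2^{-j}\Delta,\qquad\mathbb E|\langle e_{Q,j},\mu\rangle|\le\mathbb E|\langle e_{Q,0},\mu\rangle|$$
*for every finitely supported signed measure $\mu$ on $X$. Then there are realizations $e^1_{Q,j},e^2_{Q,j}$ and a map $\mathbb R^M\ni\alpha\mapsto b(\alpha)=(b^i_{Q,j})$ such that:*

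(i) $\sum_{i,j}b^i_{Q,j}=\alpha_Q$ *for every $Q$;*

(ii) $\sup_X\big|\sum b^i_{Q,j}e^i_{Q,j}\big|\lesssim\Delta\,(\log M)^2\,|\alpha|/\sqrt M$;

(iii) $|b(\alpha)-b(\alpha')|\lesssim(\log M)\,|\alpha-\alpha'|$;

(iv) *the sum of $2^j$ over the non-zero entries $b^i_{Q,j}$ is $O(M\log^2M)$.*

*Proof.* For independent bounded random functions $e_Q$ and a $1$-Lipschitz $\psi$ with $\psi(0)=0$, symmetrization and the contraction principle [9, Theorem 4.12] give
$$\mathbb E\sup_{\|\mu\|\le1}\Big|\sum_Q\big(\psi(\langle e_Q,\mu\rangle)-\mathbb E\psi(\langle e_Q,\mu\rangle)\big)\Big|\le4\,\mathbb E\sup_X\Big|\sum_Q\pm e_Q\Big| .$$
This extends to all $\mu$ by applying it with the supremum also over the functions $\psi(s\,\cdot)/s$, $s>0$. To avoid that extra supremum, we use it only on one ball $\|\mu\|\le\mu_0$, where it holds with the right side multiplied by $\mu_0$.

Let $\Delta'=C(j_0+1)\Delta$ with $C$ large, and put $\rho=2(j_0+1)\Delta'$ and $\mu_0=M/\rho$. Take two independent copies $e^1_{Q,j},e^2_{Q,j}$ and write $Y^i_{Q,j}=\langle e^i_{Q,j},\mu\rangle$. Let $\psi_j(y)=(|y|-2\theta_j)_+$.

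We apply the inequality with $\psi_j$ to $e^1_{Q,j}$ and to $e^1_{Q,j}-e^2_{Q,j}$. We also apply it with the absolute value to each copy. By Markov's inequality, we can fix realizations for which all these deviations are at most $2^{-j}\Delta'\mu_0$ on the ball $\|\mu\|\le\mu_0$. Jensen's inequality gives $\mathbb E\psi_j(Y^1_{Q,j})\le\mathbb E\psi_j(Y^1_{Q,j}-Y^2_{Q,j})$. Hence, for all $\|\mu\|\le\mu_0$,
$$\sum_Q\psi_j(Y^1_{Q,j})\le\sum_Q\psi_j(Y^1_{Q,j}-Y^2_{Q,j})+2^{1-j}\Delta'\mu_0,\tag{14}$$
$$\sum_Q|Y^i_{Q,j}|\le\sum_Q|Y^1_{Q,0}|+2\Delta'\mu_0.\tag{15}$$

Write $(Pb)_Q=\sum_{i,j}b^i_{Q,j}$ and $Eb=\sum b^i_{Q,j}e^i_{Q,j}$. The functions $Eb$ form a finite-dimensional space. So there is a finite $X_0\subset X$ with $\sup_X|Eb|\le2\max_{X_0}|Eb|$ for all $b$. Let $\bar b(\alpha)$ minimize
$$\tfrac12|\alpha-Pb|^2+\tfrac\gamma2|b|^2+\sum\theta_j|b^i_{Q,j}|\qquad\text{subject to}\qquad\max_{X_0}|Eb|\le\rho ,$$
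and put $c(\alpha)=\alpha-P\bar b(\alpha)$.

Strong convexity gives $\langle c-c',P(\bar b-\bar b')\rangle\ge\gamma|\bar b-\bar b'|^2$ for two data vectors $\alpha,\alpha'$. Expanding $|\alpha-\alpha'|^2$, we see that $c$ is $1$-Lipschitz and $\bar b$ is $O(1)$-Lipschitz. Both maps vanish at $0$.

Now let $|\alpha|^2\le M$, and write $b=\bar b(\alpha)$. The optimality conditions provide a measure $\mu$ on $X_0$ with $\langle Eb,\mu\rangle=\rho\|\mu\|$ and
$$c_Q-Y^i_{Q,j}=\gamma b^i_{Q,j}+\theta_j\operatorname{sgn}b^i_{Q,j},\tag{16}$$
where $\operatorname{sgn}0$ denotes some number in $[-1,1]$. Multiplying by $b^i_{Q,j}$ and summing, we obtain
$$\rho\|\mu\|+\gamma|b|^2+\sum\theta_j|b^i_{Q,j}|=\langle c,\alpha-c\rangle\le M.\tag{17}$$
In particular $\|\mu\|\le\mu_0$, so (14) and (15) apply.

By (16), $\psi_j(Y^1_{Q,j}-Y^2_{Q,j})\le\gamma(|b^1_{Q,j}|+|b^2_{Q,j}|)$ and $(|c_Q|-3\theta_j)_+\le\gamma|b^1_{Q,j}|+\psi_j(Y^1_{Q,j})$. Together with (14) this yields
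$$\sum_Q(|c_Q|-3\theta_j)_+\le2\gamma\sum_{Q,i}|b^i_{Q,j}|+2^{1-j}\Delta'\mu_0 .$$
Multiply by $\theta_j$, sum over $j$ and use (17). We get
$$\sum_{Q,j}\theta_j(|c_Q|-3\theta_j)_+\le3\gamma M .$$
If $|c_Q|\ge4\gamma$, some $j$ satisfies $4\theta_j\le|c_Q|<8\theta_j$, and the corresponding term is at least $c_Q^2/64$. Thus
$$|c|^2\le(16\gamma^2+192\gamma)M\le M/4.\tag{18}$$

Next, (16) with $j=0$ and (17) give $\sum_Q|Y^1_{Q,0}|\le3M$. By (15), $\sum_Q|Y^i_{Q,j}|\le4M$ for all $i$ and $j$. A non-zero $b^i_{Q,j}$ requires $|c_Q|+|Y^i_{Q,j}|>\theta_j$. For given $i$ and $j$ there are therefore at most $5M/\theta_j$ such entries. The sum in (iv), taken for $\bar b(\alpha)$, is thus $O(M\log M)$.

We now iterate. Put $\alpha^0=\alpha$ and $\alpha^{m+1}=2^{-m}c(2^m\alpha^m)$. By (18), $|\alpha^m|\le2^{-m}\sqrt M$. Each $\alpha^m$ is a $1$-Lipschitz function of $\alpha$. With $m_0=\lceil\log_2M\rceil$, let
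$$b(\alpha)=\sum_{m<m_0}2^{-m}\,\bar b(2^m\alpha^m),$$
and add the last residual $\alpha^{m_0}_Q$ to the entry $b^1_{Q,0}$. Then (i), (iii) and (iv) hold on the ball $|\alpha|\le\sqrt M$, and $\sup_X|Eb|\le4\rho+\Delta$ there. The positively homogeneous extension from the sphere $|\alpha|=\sqrt M$ has all four properties. □

**Lemma 4.7.** *Fix $\varepsilon>0$. There is a map $\Psi$ on the blocks of type $(R,T)$ such that $F+\Psi(F)$ is a network with $\lessapprox n^\varepsilon R^dJ$ units and*
$$\|\Psi(F)\|_\infty\lessapprox J^{-k-1}\|F\|_*,$$
$$\|\Psi(F)-\Psi(F')\|_\infty\lessapprox R^{d/2}J^{-k-1}\|F-F'\|_*,\qquad\|\Psi(F)-\Psi(F')\|_2\lessapprox J^{-k-1}\|F-F'\|_* .$$

*Proof.* Fix a smooth even $\beta$, equal to $1$ on $[1,2]$ and supported in $\{\frac12\le|\tau|\le3\}$. Put
$$v(y)=\frac1{8T}\sum_{\tau\in\mathbb Z}\beta(\tau/T)e^{i\tau y},\qquad y_m=\frac{2\pi m}{8T}\quad(0\le m<8T).$$
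Discrete Fourier inversion gives $g_a=\sum_mg_a(y_m)\,v(\cdot-y_m)$.

Let $Q=(a,m)$ and $\alpha_Q=g_a(y_m)$. The number $M$ of indices is of order $TR^{d-1}$, and $|\alpha|^2=8T\sum|c_{\tau,a}|^2\le8T\|F\|_*^2$.

Choose the shifts $\vartheta_{Q,j}$ independently and uniformly in $[0,h]$, and define
$$e_{Q,j}(x)=\big(U_{2^{-j}h,\,\vartheta_{Q,j}}v-v\big)(t+a\cdot z/T-y_m).$$
By (11), these functions have mean zero. The same formula shows that $U_{2^{-j}h,\vartheta}$ is an average of $2^j$ operators $U_{h,\vartheta'}$ with equally spaced shifts. Hence $\mathbb E|\langle e_{Q,j},\mu\rangle|\le\mathbb E|\langle e_{Q,0},\mu\rangle|$.

For fixed $(y-\vartheta)/h$, the quantity $e^{-i\tau y}U_{h,\vartheta}e^{i\tau y}-1$ is an analytic function of $\tau h$, uniformly bounded near $[-1,1]$. It vanishes at $0$ to order $k+1$. Summation by parts in $\tau$ therefore gives
$$|U_{2^{-j}h,\vartheta}v(y)-v(y)|\lesssim2^{-j}J^{-k-1}\big(1+T\operatorname{dist}(y,2\pi\mathbb Z)\big)^{-2}.\tag{19}$$
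Consequently
$$\sum_Qe_{Q,j}(x)^2\lesssim4^{-j}R^{d-1}J^{-2k-2}.\tag{20}$$

For fixed shifts, the knots cut $I$ into $n^{O(1)}$ convex pieces of various dimensions. On each piece all $e_{Q,j}$ are $n^{O(1)}$-Lipschitz. Apply Hoeffding's inequality and (20) on a net with $n^{O(1)}$ points. This shows that Lemma 4.6 applies, with $X$ the set of rational points of $I$ and
$$\Delta=CR^{(d-1)/2}J^{-k-1}\sqrt{\log n}.$$

Put $\Psi_0(F)=\sum b^i_{Q,j}(\alpha)\,e^i_{Q,j}$. The first estimate for $\Psi_0$ follows from (ii). The second follows from (iii), (20) and the Cauchy–Schwarz inequality.

For the third, fix $i$ and $j$, and let $b'$ be the corresponding part of $b(\alpha)-b(\alpha')$. By (11), the error profiles are $2\pi$-periodic with frequencies at least $21T$ in modulus. By (12) and (19), the squared $L^2$ norm of their combination with coefficients $b'$ is $O(4^{-j}J^{-2k-2}T^{-1}|b'|^2)$. We sum the norms over $i$ and $j$ and use (iii).

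By (i), $F+\Psi_0(F)$ is the linear combination, with coefficients $b^i_{Q,j}$, of the splines $U_{2^{-j}h,\vartheta}v$ evaluated at $t+a\cdot z/T-y_m$. The B-spline coefficients of such a spline are samples of a trigonometric polynomial of the same kind as $v$. They decay faster than any power of $T\operatorname{dist}(y,2\pi\mathbb Z)$.

Delete the B-splines located farther than $n^\varepsilon/T$ from $2\pi\mathbb Z$. This changes $\Psi_0$ by a linear function of $b$ with norm $O(n^{-B})$ for every $B$. The resulting map $\Psi$ thus satisfies the same three estimates. A spline of level $j$ now has $O(n^\varepsilon2^jJR/T)$ relevant knots. Property (iv) and Remark 2.2 give the number of units. □

*Proof of Theorem 3.3.* We may assume that $\varepsilon\le1$. Put $H=n$ in case (a) and $H=n^{d/2}$ in case (b), and let
$$J=\big\lceil n^{\varepsilon/3}(1+H/\eta)^{1/(k+1)}\big\rceil .$$
To each block $F_{R,T}$ of Lemma 4.4 we apply Lemma 4.5 in case (a), and Lemma 4.7 with $\varepsilon/3$ in case (b). For this block we use the integer $J_R=J\nu/R$ in place of $J$. Let $\Phi_0f$ be the sum of the resulting networks.

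There are $O(\log^2n)$ blocks, and $R^dJ_R\le\nu^dJ$. So the number of units is as claimed when $n$ is large. Moreover,
$$J_R^{-k-1}\|F_{R,T}\|_*\lesssim J^{-k-1}|f|_n,\qquad J^{-k-1}\le n^{-\varepsilon/3}\min(1,\eta/H).$$
It follows that $\Phi_0-S$ has Lipschitz constant $o(\eta)$ into $L^\infty$ and $o(1)$ into $L^2$.

In case (b) we also have $\|\Phi_0f-Sf\|_\infty=o(1)|f|_n$. In case (a) we have $\|\Phi_0f-Sf\|_2=o(1)|f|_n$ and $\|\Phi_0f-Sf\|_\infty=o(\eta)|f|_n$. The last quantity is $o(1)|f|_n$ when $\Lambda\le2$.

Finally put $\Phi=\frac n{n+1}\Phi_0$. Its uniform Lipschitz constant is at most $\frac n{n+1}(1+\eta)\le\Lambda$, and its Lipschitz constant into $L^2$ is at most $2$. In the required norm, its error is at most
$$\omega_f(1/n)+o(1)|f|_n+\|f\|_\infty/n\le2|f|_n .\qquad\square$$

*Proof of Theorem 3.1.* Theorem 3.2 with $\Gamma=2$ gives the lower bound for $N_1$, and $N_\infty\ge N_1$. Theorem 3.3(a) gives the upper bound for $N_1$, and for $N_\infty$ when $\Lambda\le2$. Theorem 3.3(b) gives the upper bound for $N_\infty$ when $d=2$, since then $n^{d/2}=n$. It also does so when $\Lambda\ge n^{d/2}$, since then $n^{d/2}/\eta=O(1)$. □

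## 5. EXAMPLE

Let $d=2$. By Theorem 3.1, $N_\infty(n,\Lambda)=n^{e+o(1)}$, with the following exponents $e$.

| Activation | $\Lambda=1$ | $\Lambda=2$ | $\Lambda=n^\gamma$, $0<\gamma<1$ | $\Lambda=n$ |
|---|---|---|---|---|
| Heaviside | $4$ | $3$ | $3-\gamma$ | $2$ |
| ReLU or ramp | $3$ | $5/2$ | $(5-\gamma)/2$ | $2$ |

With two hidden layers this cost disappears, in every dimension. For the Heaviside function, the operator of [13, Section 5] is $B_mf(x)=f([mx]/m)$ almost everywhere. For $m=\lceil\sqrt d\,n\rceil$ it satisfies (1) with $\Lambda=\Gamma=1$, has uniform error at most $\omega_f(1/n)$, and uses $dm+m^d$ hidden units.

For ReLU, piecewise linear interpolation on the standard triangulation of the same grid has the same stability and error. Each of its hat functions is a ReLU network of size depending only on $d$, and by [4] it can be realized with two hidden layers.

Thus, for these two activations, non-expansive approximation takes $O(n^d)$ units with two hidden layers. With one hidden layer it takes $n^{d+2+o(1)}$ Heaviside units or $n^{d+1+o(1)}$ ReLU units, however the weights are chosen.
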